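# How Equivalent Is the Equivalent Sample Size? A Staircase Law for Scaling Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Equivalent Sample Size (ESS) reports the uncertainty of a scaling prediction as a number of test examples. It is computed by matching one interval length or two moments, so it does not say how well the prediction can replace the examples in other decisions. We measure the worst loss over all decisions, the Le Cam deficiency, when a prediction with ESS $N$ replaces $n$ examples. First, we show that its decay exponent is a staircase. For a smooth link with a skewed likelihood and $n=N-\lambda|\gamma N|^{2/3}$, where $\gamma$ measures the skewness, the deficiency has exact order $n^{-m/3}$ whenever $\lambda_{m-1}<\lambda<\lambda_m$. Second, we identify the thresholds. They do not depend on the link, begin $0,\ 2^{-1/3},\ (1+\sqrt7/2)^{1/3}$, and grow like $(96m/\pi^2)^{1/3}$. Third, we find the leading constant on every step and a simulator that attains it. The logistic link near 50% accuracy has a second staircase, with window $\sqrt N$ and orders $n^{-m/2}$.

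## 1 Introduction

Scaling prediction estimates the benchmark accuracy of a large model from smaller ones. *Extrapolating Large Models from the Small* (Anonymous; below, the ESS paper) expresses the quality of such a prediction as the size of an equally informative test set. It then chooses the small models to maximize this size.

A test set has many uses, such as certifying a safety threshold or deciding whether to deploy. This suggests a question: *if a prediction is said to be worth $N$ test examples, how accurately can it reproduce the outcome of a test with $n$ examples?* One might expect the error to fall smoothly as $n$ moves below $N$. We show that it drops by a power of $n$ at each of infinitely many thresholds.

We make three contributions. First, we determine the order and leading constant of the error between any two consecutive thresholds (Theorem 5.1). Second, we compute the thresholds from a recursion and find their growth in the skewed case (Propositions 4.1 and 4.2). Third, we construct an asymptotically optimal simulator, which compares the prediction with randomly perturbed cut points. Together, these results give the discount that must be applied to the ESS to obtain a polynomially small error in every decision (Corollary 5.2).

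Section 2 reviews earlier work and Section 3 states the problem. Section 4 introduces the thresholds, Section 5 gives the main theorem, and Section 6 describes the simulator. Section 7 concludes. Proofs are in Appendix A.

## 2 Related Work

Effective sample sizes have been defined for priors (Neuenschwander et al., 2020) and for regression predictions (Thomassen et al., 2024). Like the ESS, they match a chosen summary of uncertainty. Comparison over all decisions is due to Blackwell (1953) and Le Cam (1964). Exact comparison in large samples has been studied for finitely many states by Mu et al. (2021) and Farooq et al. (2024).

The closest results for a continuous parameter are of two kinds. The first concerns nearly matched experiments. Binomial and suitably matched Gaussian experiments are within $O(n^{-1/2})$ of each other (Carter, 2002). A small proportion of additional observations causes a proportional deficiency (Helgeland, 1982; Mammen, 1986), and our first step has this familiar form.

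The second kind concerns a Gaussian source with a large surplus of precision. Lou et al. (2025) simulate many targets to error $\delta$ at the price of a factor polylogarithmic in $1/\delta$ in the signal-to-noise ratio. For the binomial target, we show that a factor $1+o(1)$ already gives every polynomial accuracy, and we determine the surplus needed. To our knowledge, the steps after the first are new.

Several of our tools are borrowed. Formal Gaussian deconvolution underlies the kernels of Lou et al. Comparing Gaussian mixtures through moments is standard (see Wu & Yang, 2020). The recursion for Hankel determinants is the Toda equation, and we use the classical parametrization of its continuum limit (Deift & McLaughlin, 1998).

## 3 The Problem of Replacing a Test by a Prediction

**Background.** In the ESS paper, small models follow $Y=\alpha+\beta X+\text{Gaussian noise}$. The target has accuracy $\sigma(\theta)$, where $\sigma$ is the link and $\theta$ is a known affine function of $\alpha+\beta X_*$. Least squares gives
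$$\widehat\theta\sim\mathcal N(\theta,1/T),$$
where the precision $T$ is determined by the design and the noise variance, both taken as known. A direct test on $n$ examples is summarized by its number of correct answers, whose law is $B_\theta=\mathrm{Bin}(n,\sigma(\theta))$. We let $\theta$ range over a compact interval $\Theta$ of positive length.

**Nominal ESS.** Let $I=\sigma'^2/\{\sigma(1-\sigma)\}$ be the Fisher information of one example. By the delta method, the moment-matched ESS in Appendix B of the ESS paper is asymptotic to $T/I(\theta)$. We use its smallest value,
$$N=T/\max_\Theta I .$$

**Definition 1** (Deficiency). For a Markov kernel $K$ from $\mathbb R$ to $\{0,\dots,n\}$, let $Q_\theta$ be the law of its output on input $\widehat\theta$. Set
$$\delta(n,T)=\inf_K\ \sup_{\theta\in\Theta}\ \tfrac12\sum_k|Q_\theta(k)-B_\theta(k)| .$$

By Le Cam's randomization criterion, this is the smallest additional risk with which every rule based on the test can be imitated, over all losses in $[0,1]$. It is nondecreasing in $n$.

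*Remark* 1 (The Raw Data Do Not Help). Up to a known constant, $\widehat\theta=h^\top Y$ with $h$ in the column space of the design. In the submodel whose mean vector is a multiple of $h$, the statistic $\widehat\theta$ is sufficient. Hence giving $K$ all the small-model observations leaves $\delta$ unchanged.

**Two Cases.** Put $\ell(a,\theta)=-\mathrm{KL}(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(\theta)))$ and $\ell_j(a)=\partial_\theta^j\ell(a,\theta)|_{\theta=a}$. Thus $\ell_1=0$ and $\ell_2=-I$.

**Assumption 1.** Near $\Theta$, the link is $C^\infty$ with $0<\sigma<1$ and $\sigma'>0$. The function $I$ has a unique maximizer $\theta_0$ on $\Theta$. One of the following holds:

- **(A)** $\gamma:=\ell_3(\theta_0)/I(\theta_0)^{3/2}\ne0$. We then set $\varepsilon=(\gamma^2/n)^{1/6}$.
- **(B)** $\sigma$ is the logistic function and $0\in\Theta$. We then set $\varepsilon=n^{-1/4}$.

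For the logistic link this covers every interval. Indeed, if $0\notin\Theta$, then (A) holds with $\gamma^2=(1-2p_0)^2/\{p_0(1-p_0)\}$, where $p_0=\sigma(\theta_0)$.

## 4 Spare Precision Limits the Moments That Can Be Matched

**Motivation.** Suppose $n=N(1-\lambda\varepsilon^2)$. The simulator can then afford to add noise of relative variance about $\lambda\varepsilon^2$. That noise must also supply the skewness and kurtosis that the Gaussian likelihood lacks. These demands prescribe all its moments, and the prescribed numbers need not be the moments of any distribution.

For $\kappa=(\kappa_2,\kappa_3,\kappa_4)$, define numbers $\mu_j(\kappa)$ and a linear functional $\mathcal L_\kappa$ on polynomials by
$$\sum_{j\ge0}\mu_j(\kappa)\frac{z^j}{j!}=\exp\Big(\frac{\kappa_2z^2}{2}+\frac{\kappa_3z^3}{6}+\frac{\kappa_4z^4}{24}\Big),\qquad \mathcal L_\kappa(w^j)=\mu_j(\kappa).$$
Let
$$u(x)=\tfrac12\lambda x^2+\tfrac16x^3\ \text{ in case (A)},\qquad u(x)=\tfrac12\lambda x^2+\tfrac1{12}x^4\ \text{ in case (B)}.$$
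The required cumulants turn out to be $\kappa^\pm(x)=(u''(x),\pm u'''(x),u''''(x))$, where $x\ge0$ measures the distance from $\theta_0$. Their Hankel determinants
$$D_m(x)=\det\big[\mu_{i+j}(\kappa^\pm(x))\big]_{i,j=0}^m$$
do not depend on the sign. We put $D_{-1}=1$.

**Definition 2** (Thresholds). Let $\lambda_0=-\infty$ and
$$\lambda_m=\inf\{\lambda:\ D_1(x),\dots,D_m(x)>0\text{ for all }x\ge0\}.$$

**Proposition 4.1.** *The determinants satisfy $D_0=1$ and*
$$D_{m+1}D_{m-1}=D_mD_m''-(D_m')^2+(m+1)u''D_m^2. \tag{1}$$
*The thresholds are finite for $m\ge1$, satisfy $0=\lambda_1<\lambda_2<\cdots$, and tend to infinity. For $\lambda_{m-1}<\lambda<\lambda_m$, the maximum*
$$M_m(\lambda)=\max_{x\ge0}\ \{-D_m(x)/D_{m-1}(x)\}$$
*is attained and positive.*

In case (A), with $s=\lambda+x$, the recursion gives
$$D_1=s,\qquad D_2=2s^3-1,\qquad D_3=12s^6-24s^3-9 .$$
Hence $\lambda_2=2^{-1/3}$ and $\lambda_3=(1+\sqrt7/2)^{1/3}$. In case (B), with $s=\lambda+x^2$, it gives $D_2=2s^3-2s+4\lambda$, so $\lambda_2=3^{-3/2}$.

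**Proposition 4.2.** *In case (A), $\lambda_m^3\le 96m/\pi^2$ for all $m\ge1$, and $\lambda_m^3/m\to96/\pi^2$.*

## 5 The Error Descends a Staircase

Let $Z$ be standard normal and define
$$c_m=\frac1{2\,(2m)!}\min\big\{\mathbb E|p(Z)|:\ p\text{ monic of degree }2m,\ \mathbb Ep(Z)=0\big\}. \tag{2}$$
For example, $c_1=(2\pi e)^{-1/2}$.

**Theorem 5.1** (Staircase Law). *Under Assumption 1, let $n\to\infty$ with $(1-n/N)/\varepsilon^2\to\lambda$, where $\lambda_{m-1}<\lambda<\lambda_m$ for some $m\ge1$. Then*
$$\delta(n,T)=\big(c_mM_m(\lambda)+o(1)\big)\,\varepsilon^{2m}.$$

The first three steps in case (A) are as follows.

| Discount $\lambda$ | Leading term of $\delta(n,T)$ |
|---|---|
| $\lambda<0$ | $c_1(-\lambda)\,(\gamma^2/n)^{1/3}$ |
| $0<\lambda<\lambda_2\approx0.794$ | $c_2(\lambda^{-1}-2\lambda^2)\,(\gamma^2/n)^{2/3}$ |
| $\lambda_2<\lambda<\lambda_3\approx1.324$ | $c_3\dfrac{9+24\lambda^3-12\lambda^6}{2\lambda^3-1}\,(\gamma^2/n)$ |

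**Corollary 5.2** (ESS Valid for All Decisions). *Let $n_A$ be the largest $n$ with $\delta(n,T)\le N^{-A}$, and let $m\ge1$. As $N\to\infty$:*

- *in case (A), $n_A=N-(\lambda_m+o(1))|\gamma N|^{2/3}$ if $m<3A<m+1$;*
- *in case (B), $n_A=N-(\lambda_m+o(1))\sqrt N$ if $m<2A<m+1$.*

*The deficiency decays faster than every power of $N$ if and only if $(N-n)/N^{2/3}\to\infty$ in case (A), or $(N-n)/\sqrt N\to\infty$ in case (B).*

**Example 1.** Take the logistic link, an accuracy between 1% and 10%, and $N=3000$. Then $|\gamma|=8/3$ and $|\gamma N|^{2/3}=400$. The asymptotic formulas put the second and third thresholds about 317 and 530 examples below the nominal ESS.

*Remark* 2 (No Prior Range Is Needed for the Logistic Link). Case (B) of Theorem 5.1 also holds for $\Theta=\mathbb R$.

## 6 Optimal Simulation by Random Cut Points

A test can be described by the sorted difficulties $U_1\le\dots\le U_n$ of its examples, with score $k$ when $U_k\le\theta<U_{k+1}$. Our simulator compares $\widehat\theta$ with artificial difficulties. The prediction is already noisy, so these must fluctuate less than the real ones.

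**Algorithm.** *Step 1:* Spend a negligible part of the precision to locate $\theta$ roughly, and discard any large surplus. *Step 2:* Compute the moments that each cut point needs in order to reproduce $U_k$ after Gaussian noise is added. *Step 3:* Near $\theta_0$, raise the $2m$-th moment just enough to make these moments feasible. Adjust the lower moments according to the minimizer in (2), and raise the higher even moments as needed. *Step 4:* Generate all cut points from one uniform variable, and report the interval that contains the prediction.

The appendix specifies these steps and proves that the cut points are ordered.

## 7 Conclusion and Further Remarks

A scaling prediction can replace almost its nominal number of test examples in every decision. The remaining error is set by the first moment inequality that the spare precision cannot satisfy.

Several limitations remain. We assume a correctly specified Gaussian scaling law with known link and noise variance. The results are asymptotic for each fixed step. When $\lambda$ equals a threshold, we obtain only the bounds that follow from the neighbouring steps by monotonicity. The sharp rate when $\lambda$ grows with $n$ is also left open.

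## A Missing Proofs

We use three classical facts.

1. A sequence $1,m_1,\dots,m_{2j}$ with positive definite Hankel matrix is the moment sequence of a finitely supported probability measure. An infinite sequence with all Hankel determinants positive is also a moment sequence (Schmüdgen, 2017).
2. On a compact interval, consider the densities proportional to $\exp(\sum_{j=1}^d\eta_jw^j)$. The map from $\eta$ to the first $d$ moments is a diffeomorphism onto the interior of the moment space of that interval (Brown, 1986, Chapter 3).
3. The exponential of a polynomial of degree greater than two is not a moment generating function (Marcinkiewicz, 1939).

### A.1 The thresholds

**Proof of Proposition 4.1.** The numbers $e^{-u}\partial_x^je^u$ are the moments of $\mathcal L_{\kappa^+(x)}$ translated by $u'(x)$. Translation preserves Hankel determinants, so $\tau_m:=\det[\partial_x^{i+j}e^u]_{i,j=0}^m=e^{(m+1)u}D_m$. The Desnanot–Jacobi identity $\tau_{m+1}\tau_{m-1}=\tau_m\tau_m''-(\tau_m')^2$ gives (1).

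For $\lambda$ bounded below, the standardized third and fourth cumulants tend to zero uniformly as $u''(x)\to\infty$. Each fixed Hankel matrix is then positive definite, as it is for a Gaussian. Thus $\lambda_m<\infty$, and $D_m(x)>0$ for large $x$, uniformly for bounded $\lambda$.

Increasing $\lambda$ by $t>0$ replaces $\mathcal L(p^2)$ by
$$\mathcal L\big(\mathbb E\,p(\cdot+\sqrt tZ)^2\big)=\sum_{j}\frac{t^j}{j!}\,\mathcal L\Big(\big(\mathbb E\,p^{(j)}(\cdot+\sqrt tZ)\big)^2\Big).$$
For $p\neq0$, the term $j=\deg p$ is positive. So a positive semidefinite Hankel matrix becomes positive definite. For $\lambda_{m-1}<\lambda<\lambda_m$, it follows that $D_1,\dots,D_{m-1}$ are positive on $[0,\infty)$ and that $D_m$ takes a negative value there. This proves the claim about $M_m$.

Since $D_1=u''$, we have $\lambda_1=0$. Suppose $\lambda_m>\lambda_{m-1}$ and take $\lambda=\lambda_m$. The nonzero polynomial $D_m$ is nonnegative on $[0,\infty)$. It has a zero $x_0$ there, since otherwise $\lambda$ could be lowered. As $x\downarrow x_0$, we have $(\log D_m)''\to-\infty$, so (1) makes $D_{m+1}$ negative somewhere. This persists for slightly larger $\lambda$, whence $\lambda_{m+1}>\lambda_m$.

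If the thresholds were bounded, Fact 1 at $x=0$ would give, for large $\lambda$, a law with moment generating function $e^{u}$. This contradicts Fact 3. ∎

**Proof of Proposition 4.2.**

**Step 1: A series with nonnegative coefficients.** The determinants depend only on $s=\lambda+x$. Write $D_mD_{m-2}/D_{m-1}^2=ms(1-\psi_m)$. Then (1) becomes
$$ms\,\psi_m=\sum_{j=1}^{m-1}(m-j)\Big\{s^{-2}+\big(-\log(1-\psi_j)\big)''\Big\}.$$
By induction, $\psi_m$ is a power series in $s^{-3}$ with nonnegative coefficients and no constant term. If the series $\psi_1,\dots,\psi_m$ all have sums below one at some $s>0$, then $s\ge\lambda_m$. Conversely, their sums are below one for $s>\lambda_m$. Here we use Pringsheim's theorem: a series with nonnegative coefficients is singular at its radius of convergence.

Define formal series $\Psi=\sum_{i\ge1}\Psi_it^i$ and $\Lambda=-\log(1-\Psi)=\sum_{i\geq1}\Lambda_it^i$ by
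$$\Psi_1=\tfrac12,\qquad \Psi_{i+1}=\frac{3i(3i+1)}{(i+1)(i+2)}\Lambda_i .$$
The sum $\sum_{j=1}^{m-1}(m-j)j^i$ is at most $m^{i+2}/\{(i+1)(i+2)\}$, by comparison of second differences, and is asymptotic to it. Induction on $i$ shows that the coefficient of $s^{-3i}$ in $\psi_m$ is at most $\Psi_im^i$ and is asymptotic to it. The recursion for $\Psi$ is equivalent to
$$t\Psi''\Big(1-\frac{9t}{1-\Psi}\Big)=1-2\Psi'+12t\Lambda'+9t^2\Lambda'^2. \tag{3}$$
If $m$ is treated as a real variable, (3) says that $b=ms\{1-\Psi(m/s^3)\}$ solves $\partial_m^2b=\partial_s^2\log b$.

**Step 2: Solving the limiting equation.** For $0\le4b<a^2$, $a>0$, and $f(w)=\sqrt{2w}$, set
$$s=\frac1\pi\int_0^\pi f(a+2\sqrt b\cos\varphi)\,d\varphi,\qquad m=\frac{\sqrt b}\pi\int_0^\pi f(a+2\sqrt b\cos\varphi)\cos\varphi\,d\varphi .$$
Both are analytic in $(a,b)$. Expansion in $b$ gives $\partial_bm=\partial_as$ and $\partial_am=b\,\partial_bs$. The Jacobian $(\partial_as)^2-b(\partial_bs)^2$ is positive because $f'>0$. Inverting gives $\partial_sa=\partial_mb$ and $\partial_sb=b\,\partial_ma$, hence $\partial_m^2b=\partial_s^2\log b$.

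By homogeneity, $t=m/s^3$ and $b/(ms)$ depend only on $b/a^2$. The first has nonzero derivative, because the Jacobian is nonzero. At $b=0$ they equal $0$ and $1$. At the endpoint $(a,b)=(2,1)$, we have $s=4\sqrt2/\pi$ and $m=s/3$, so they equal $t_*:=\pi^2/96$ and $9t_*$.

Thus $1-b/(ms)$ is analytic in $t\in[0,t_*)$ and has Taylor series $\Psi$. By Pringsheim's theorem, $\Psi$ converges on this interval, and $\Psi(t_*)=1-9t_*$.

**Step 3: Conclusion.** If $m/s^3<t_*$, then $\psi_j\le\Psi(j/s^3)<1$ for all $j\le m$. Hence $\lambda_m^3\le m/t_*$.

Now suppose that $\Psi(t_1)\le1$ for some $t_1>t_*$. On $(t_*,t_1)$ we then have $9t>1-\Psi>0$. The left side of (3) is nonpositive there. Since $9t\Lambda'>\Psi'$, the right side exceeds $(1-\Psi'/3)^2$, a contradiction.

So a finite partial sum of $\Psi(t_1)$ exceeds one. By Step 1, the series $\psi_m$ exceeds one at $s^3=m/t_1$ for large $m$, and $\lambda_m^3\ge m/t_1$. Let $t_1\downarrow t_*$. ∎

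### A.2 Local expansions

Let $L=\log n$, and call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. Let $\Theta^+$ be $\Theta$ enlarged by $L^2/\sqrt n$. Write $\phi$ for the standard normal density, $H_j$ for the monic Hermite polynomials, and $\mathsf Gg(y)=\mathbb Eg(y+Z)$. Recall that $\mathsf GH_j=y^j$ and $(\mathsf Gg)^{(j)}(0)=\mathbb E[g(Z)H_j(Z)]$.

We may change $\sigma$ away from $\Theta$. We make it a distribution function with a smooth positive density on a compact interval containing $\Theta$ in its interior. If $U_1\le\dots\le U_n$ are the order statistics of $n$ draws from it, then
$$B_\theta(k)=\mathbb P(U_k\le\theta<U_{k+1}),\qquad 0<k<n. \tag{4}$$
For a precision $S\asymp n$, put $\theta_k=\sigma^{-1}(k/n)$, $t_k=\sqrt S\,\theta_k$, and
$$v(a)=1-\frac{nI(a)}S,\qquad \kappa(a;r)=\Big(\frac{v(a)}{r^2},\ \frac{n\ell_3(a)}{S^{3/2}r^3},\ \frac{n\ell_4(a)}{S^2r^4}\Big).$$

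**Lemma A.1.** *In the setting of Theorem 5.1, let $S=T+O(n^{2/5})$. Every sequence $a=a_n\in\Theta^+$ has a subsequence along which one of the following holds:*

1. *$a\to\theta_0$ and $\kappa(a;\varepsilon)\to\kappa^\pm(x)$ for some $x\ge0$;*
2. *$v(a)/\varepsilon^2\to\infty$ and $\kappa(a;\sqrt{v(a)})\to(1,0,0)$.*

*Moreover, for each $x\ge0$ there are intervals in $\Theta$ of length $L^2/\sqrt S$ on which the first alternative holds uniformly, with a fixed sign.*

*Proof.* We have
$$v(a)=(\lambda+o(1))\varepsilon^2+(1+o(1))\{1-I(a)/I(\theta_0)\}.$$
The term in braces is at least $-o(\varepsilon^2)$. In (A) this follows from $L^2/\sqrt n=o(\varepsilon^2)$, and in (B) the term is nonnegative. Pass to a subsequence on which $v(a)/\varepsilon^2$ has a limit in $[\lambda,\infty]$.

If the limit is finite, then $a\to\theta_0$. In (A), the last two coordinates of $\kappa(a;\varepsilon)$ tend to $\operatorname{sign}\gamma$ and $0$. In (B),
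$$I(a)=\tfrac14-\tfrac1{16}a^2+O(a^4),\qquad \ell_3=-I',\qquad \ell_4=-I''.$$
Along a further subsequence $a/(2\varepsilon)\to\pm x$, and the limit is $(\lambda+x^2,\pm2x,2)$.

If the limit is infinite, the last coordinate of $\kappa(a;\sqrt v)$ is $O(\varepsilon^4/v^2)$. The middle one is $O(\varepsilon^3/v^{3/2})$ in (A). In (B) it is $O(\varepsilon^2/v)$, since $v\asymp a^2$ and $\ell_3(a)=O(|a|)$.

By continuity of $I$, every $x\ge0$ arises from a sequence in $\Theta$ lying on one side of $\theta_0$. Moving that sequence by $O(L^2/\sqrt n)$ does not change the limit. ∎

Define $w_k=\int B_{\theta_k+y/\sqrt S}(k)\,dy$ and the probability density $f_k(y)=B_{\theta_k+y/\sqrt S}(k)/w_k$. Let $\tilde f_k$ be the density of $\sqrt SU_k-t_k$. Their Hermite moments are
$$\nu_{k,j}=\int H_jf_k,\qquad \tilde\nu_{k,j}=\int H_j\tilde f_k .$$

**Lemma A.2.** *Suppose $\theta_k\in\Theta^+$, $\varepsilon\le r=O(n^{-1/16})$, and $\kappa=\kappa(\theta_k;r)$ is bounded. Then $w_k\sim t_{k+1}-t_k\asymp n^{-1/2}$. For fixed $j$ and $d$, the integral $\int_{|y|>L}|y|^jf_k$ is negligible, and uniformly*
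$$\nu_{k,j}=r^j\{\mu_j(\kappa)+o(1)\}, \tag{5}$$
$$f_k(y)=\phi(y)\Big\{\sum_{i<d}\nu_{k,i}\frac{H_i(y)}{i!}+O\big(r^d(1+|y|)^d\big)\Big\},\qquad |y|\le L. \tag{6}$$
*The same statements hold for $\tilde f_k$ and $\tilde\nu_{k,j}$.*

*Proof.* We have $B_\theta(k)=B_{\theta_k}(k)e^{n\ell(\theta_k,\theta)}$, and $U_k$ has density $kB_\theta(k)\sigma'(\theta)/\sigma(\theta)$. For $|y|\le1/r$, both densities therefore have the form $C\phi(y)e^{\Gamma(ry)}$ with $\Gamma(0)=0$. Since $r\sqrt S\gtrsim n^{1/4}$, Taylor's theorem gives
$$\Gamma(z)=\kappa_2z^2/2+\kappa_3z^3/6+\kappa_4z^4/24+o(1)$$
in $C^i[-1,1]$ for every fixed $i$.

Stirling's formula gives $B_{\theta_k}(k)\sim\{2\pi np(1-p)\}^{-1/2}$, where $p=k/n$. Hoeffding's inequality bounds both densities by $n^{O(1)}e^{-cy^2}$. The tails are thus negligible, and $C=1+o(1)$. It follows that $w_k\sim\{np(1-p)\}^{-1/2}$. This is also asymptotic to $t_{k+1}-t_k$, because $S\sim nI(\theta_k)$.

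On $|y|\le L$, each density equals $\phi(y)\{P(y)+O(|ry|^d)\}$, where
$$P(y)=\sum_{i<d}\{\mu_i(\kappa)+o(1)\}\frac{(ry)^i}{i!}.$$
Its $j$-th Hermite moment is therefore $\mathbb E[H_j(Z)P(Z)]+O(r^d)$. Expanding $P$ in Hermite polynomials proves (6). Taking $d>j$ proves (5), since $\mathbb E[H_j(Z)Z^i]$ is $0$ for $i<j$ and $j!$ for $i=j$. ∎

For the rest of the appendix, let $M=M_m(\lambda)$, let $p_*$ attain the minimum in (2), and fix $\eta>0$.

### A.3 Proof of Theorem 5.1: lower bound

**Step 1: A bounded test function.** Let $F=\mathsf G(\operatorname{sign}p_*)$. Optimality of $p_*$ gives $F^{(j)}(0)=0$ for $1\le j<2m$. Consequently $F^{(2m)}(0)=\mathbb E|p_*(Z)|$.

The function $F'/\phi$ is a linear combination of at most $2m$ real exponentials, one for each sign change of $p_*$. It has at most $2m-1$ real zeros counted with multiplicity, so all of them are at $0$.

Put $g=\{\operatorname{sign}p_*-F(0)\}/2$. Then
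$$\mathsf Gg(y)=c_my^{2m}+O(|y|^{2m+1}),$$
and $\mathsf Gg$ increases strictly as $y$ moves away from $0$. The values of $g$ lie in an interval of length one containing $0$, and $g\ge0$ outside a bounded set.

**Step 2: Inserting the violated moment inequality.** Take $S=T$, and let $x$ attain $M$. Lemma A.1 gives an interval $W\subset\sqrt T\,\Theta$ of length $L^2$ on which $\kappa(t/\sqrt T;\varepsilon)\to\kappa:=\kappa^\pm(x)$ uniformly. The monic orthogonal polynomial $p_m$ of degree $m$ for $\mathcal L_\kappa$ satisfies $\mathcal L_\kappa(p_m^2)=D_m/D_{m-1}=-M$. Write
$$\Pi(w)=p_m(w)^2+\eta=\sum_j\Pi_jw^j .$$

For $j<2m$, choose bounded functions $\chi_j$ supported in $[-1,1]$ with $\mathsf G\chi_j(y)=y^j+O(|y|^{2m+1})$. They exist because $H_0,\dots,H_{2m}$ are linearly independent on $[-1,1]$. Set
$$g_n=g+c_m\sum_{j<2m}\Pi_j\varepsilon^{2m-j}\chi_j .$$
Then $g_n\to g$ uniformly, and
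$$\mathsf Gg_n(y)=c_m\varepsilon^{2m}\Pi(y/\varepsilon)+O(|y|^{2m+1}).$$
Since $\Pi(w)\ge cw^{2m}$ for some $c>0$, this is nonnegative on a fixed neighbourhood of $0$. For large $n$ it is positive elsewhere, by Step 1. For $t_k\in W$, Lemma A.2 with $r=\varepsilon$ and $d=2m+1$ gives
$$\int g_nf_k=c_m\varepsilon^{2m}\{-M+\eta+o(1)\}. \tag{7}$$

**Step 3: Averaging over the parameter.** Let $K(k\mid z)$ be any kernel, written in terms of $z=\sqrt T\,\widehat\theta$, and let $\delta_K$ be its worst-case error. Put $\mathcal K=\{k:[t_k-L,t_k+L]\subset W\}$, so that $\sum_{k\in\mathcal K}w_k\sim L^2$. For $k\in\mathcal K$,
$$\int_WQ_{t/\sqrt T}(k)\,g_n(t-t_k)\,dt=\int K(k\mid z)\int_W\phi(z-t)\,g_n(t-t_k)\,dt\,dz .$$
When $|z-t_k|\le L/2$, the inner integral differs negligibly from $\mathsf Gg_n(z-t_k)\ge0$. Over the remaining $z$, its negative part has negligible integral, because $g_n\ge0$ outside a fixed bounded set. Thus the whole expression is nonnegative up to a negligible term.

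Summing over $k$ and using (7),
$$\int_W\sum_{k\in\mathcal K}(Q-B)_{t/\sqrt T}(k)\,g_n(t-t_k)\,dt\ \ge\ L^2c_m\varepsilon^{2m}\{M-\eta-o(1)\}.$$
For each $t$, the function $k\mapsto\mathbf 1_{\mathcal K}(k)g_n(t-t_k)$ has oscillation at most $1+o(1)$. The left side is therefore at most $L^2(1+o(1))\delta_K$. All estimates are uniform in $K$, and $\eta$ is arbitrary. ∎

### A.4 Proof of Theorem 5.1: upper bound

**Step 1: Localization.** Using independent Gaussian noise, split $\widehat\theta$ into independent observations of $\theta$ with precisions $n^{2/5}$ and $T-n^{2/5}$. Let $\bar\theta$ be the projection of the first onto $\Theta$. Outside an event of negligible probability, $|\bar\theta-\theta|\le n^{-1/6}$. We condition on such a value of $\bar\theta$. All estimates below are uniform in $\theta$ and $\bar\theta$.

Add noise to the second observation to reduce its precision to
$$S=\min\Big\{T-n^{2/5},\ \frac{nI(\bar\theta)}{1-n^{-1/8}}\Big\}.$$
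After scaling, we observe $z\sim\mathcal N(t,1)$, where $t=\sqrt S\,\theta$. We use only indices $k$ with $\theta_k\in\Theta^+$ and $|\theta_k-\bar\theta|\le2n^{-1/6}$. For these, put
$$v_k=v(\theta_k),\qquad r_k=\sqrt{\max(\varepsilon^2,v_k)},\qquad \Delta_k=t_{k+1}-t_k .$$

We have $v_k\le(1+o(1))n^{-1/8}$. If the second term defines $S$, then $v_k\sim n^{-1/8}$, and the second alternative of Lemma A.1 holds directly. Otherwise that lemma applies. In either case $\kappa(\theta_k;r_k)$ is bounded, so Lemma A.2 applies with $r=r_k$.

**Step 2: Feasible moments.** Let $d=10m$, so that $r_k^d=o(\varepsilon^{2m})$. Choose $R>\lambda$ such that $[\mu_{i+j}(\kappa^\pm(x))]_{i,j=0}^{d/2}$ is positive definite whenever $u''(x)\ge R$.

On the compact set where $u''(x)\le R+1$, add $M+\eta$ to $\mu_{2m}$. The Hankel minors with indices up to $m$ are then positive. Next add sufficiently large constants $E_{2m+2},E_{2m+4},\dots,E_d$, in this order, to the corresponding moments. Each constant enters the next leading minor only in its last diagonal entry, with a positive cofactor. We can thus make the entire matrix positive definite on this compact set, for both signs. Put $E_j=0$ for odd $j$, and define
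$$e_j=\frac{(M+\eta)\varepsilon^{2m}}{(2m)!}\,\mathbb E[p_*(Z)H_j(Z)]\quad(0\le j\le2m),\qquad e_j=E_j\varepsilon^j\quad(2m<j\le d).$$
In particular, $e_0=0$ and $e_{2m}=(M+\eta)\varepsilon^{2m}$.

Let $\rho$ equal $1$ on $(-\infty,R]$, equal $0$ on $[R+1,\infty)$, and be linear in between. Put $\rho_k=\rho(v_k/\varepsilon^2)$ and
$$\mathbf m_k=\big(r_k^{-j}(\tilde\nu_{k,j}+\rho_ke_j)\big)_{j=1}^d .$$
These vectors are bounded. By (5) and Lemma A.1, each limit point is, up to rescaling, one of the following:

- the modified moments, with $u''\le R$;
- a convex combination of the modified and original moments, with $R\le u''\le R+1$;
- the original moments, with $u''\ge R+1$, or the Gaussian moments.

All have positive definite Hankel matrices. For large $n$, the $\mathbf m_k$ therefore lie in a fixed compact convex set of such vectors.

By Fact 1, this set lies in the interior of the moment space of some interval $[-C,C]$. To see this, cover it by the interiors of finitely many simplices whose vertices have positive definite Hankel matrices. Let $q(\cdot\,;\mathbf m)$ be the quantile function of the density with moments $\mathbf m$ given by Fact 2. These densities are smooth in $\mathbf m$ and uniformly bounded below. Hence $q(\xi;\mathbf m)$ is Lipschitz in $\mathbf m$, uniformly in $\xi$.

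Draw one uniform variable $\xi$ and set
$$V_k=t_k+r_k\,q(\xi;\mathbf m_k).$$

**Step 3: The cut points are ordered.** On polynomials, define
$$\mathcal A_k(f)=\mathbb E(\mathsf G^{-1}f)(\sqrt SU_k),\qquad \mathcal B_k(f)=\int(\mathsf G^{-1}f)(s)\,B_{s/\sqrt S}(k)\,ds .$$
Their values at $(\cdot-t_k)^j$ are $\tilde\nu_{k,j}$ and $w_k\nu_{k,j}$. By (4),
$$\mathcal A_{k+1}(f)-\mathcal A_k(f)=\mathcal B_k(f'). \tag{8}$$
Apply (8) to $f=(\cdot-t_k-\Delta_k)^j$. Using (5), $w_k\sim\Delta_k$ and $\Delta_k=o(r_k)$, we obtain
$$\tilde\nu_{k+1,j}-\tilde\nu_{k,j}=j\big(w_k\nu_{k,j-1}-\Delta_k\tilde\nu_{k,j-1}\big)+O(\Delta_k^2r_k^{j-2})=o(\Delta_kr_k^{j-1}).$$

Also $|v_{k+1}-v_k|=O(1/n)$, so $|r_{k+1}-r_k|=O(1/(n\varepsilon))=o(\Delta_k)$. Furthermore,
$$|\rho_{k+1}-\rho_k|=o(\Delta_k). \tag{9}$$
In (A), this difference is $O(n^{-2/3})$. In (B), it vanishes unless $\theta_k=o(1)$, and there $I'=o(1)$ gives $|v_{k+1}-v_k|=o(1/n)$.

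Since $e_j=O(\varepsilon^j)$, these bounds give $r_k|\mathbf m_{k+1}-\mathbf m_k|=o(\Delta_k)$. Thus, uniformly in $\xi$,
$$V_{k+1}-V_k=(1+o(1))\Delta_k>0.$$
The simulator outputs the $k$ with $V_k\le z<V_{k+1}$, and outputs $0$ if there is none.

**Step 4: The error.** The function $K_k(z)=\mathbb P(V_k\le z<V_{k+1})$ is nonnegative, has integral $O(w_k)$, and is supported within $O(r_k)$ of $t_k$. For $\deg f\le d$, the construction gives
$$\mathbb Ef(V_k)=\mathcal A_k(f)+\rho_k\sum_{i\le d}e_i\frac{f^{(i)}(t_k)}{i!}.$$
Take $f=(\cdot-t_k)^{j+1}/(j+1)$ with $j<d$. By (8), (9) and $e_i=O(\varepsilon^{2m})$,
$$\int(z-t_k)^jK_k(z)\,dz=\mathbb Ef(V_{k+1})-\mathbb Ef(V_k)=w_k\{\nu_{k,j}+\rho_ke_j+o(\varepsilon^{2m})\}.$$

Put $y_k=t-t_k$. Both $B_\theta$ and the simulated law $Q_\theta$ give negligible mass to $\{k:|y_k|>L\}$. For the other indices, $Q_\theta(k)=\int K_k(z)\phi(t-z)\,dz$. Expand $\phi(t-z)$ about $z=t_k$, with remainder of order $d$, and subtract (6). Using the definition of $e_j$ and $r_k^d=o(\varepsilon^{2m})$, we get
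$$Q_\theta(k)-B_\theta(k)=\varepsilon^{2m}w_k\phi(y_k)\Big\{\rho_k\frac{M+\eta}{(2m)!}\,p_*(y_k)+o(1)(1+|y_k|)^d\Big\}.$$
The points $y_k$ have spacings asymptotic to $w_k$, and $0\le\rho_k\le1$. Summing absolute values gives a Riemann sum, so
$$\tfrac12\sum_k|Q_\theta(k)-B_\theta(k)|\le\{c_m(M+\eta)+o(1)\}\,\varepsilon^{2m}.$$
Average over $\bar\theta$ and let $\eta\downarrow0$. ∎

### A.5 Remaining statements

**Proof of Corollary 5.2.** By Theorem 5.1, a fixed discount slightly below $\lambda_m$ gives error much larger than $N^{-A}$. A fixed discount slightly above it gives error much smaller than $N^{-A}$. Monotonicity in $n$ proves the formulas.

If the scaled discount tends to infinity, the error is eventually below that of every fixed step. If it is bounded above along a subsequence, then $\lambda_m\to\infty$ and the theorem give a polynomial lower bound along that subsequence. ∎

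**Proof of Remark 2.** The lower bound is inherited from $[-3,3]$. For the upper bound, spend precision $n^{2/5}$ to select one of the statements $|\theta|\le3$ and $|\theta|\ge1$, so that the selected statement is false with negligible probability. In the first case, apply Theorem 5.1.

In the second case, we use the sequential test of Wald (1947). Multiply the remaining observation by its precision $S\sim n/4$, and interpolate with an independent Brownian bridge. This gives a Brownian motion with drift $\theta$ on $[0,S]$. If the path is continued indefinitely, its successive moves of size $\pm\frac12$ are independent and go up with probability $\sigma(\theta)$.

The duration $\tau$ of a move has density $\cosh(\theta/2)e^{-\theta^2\tau/2}$ relative to its law at $\theta=0$, so it decreases stochastically in $|\theta|$. At $|\theta|=1$, it has exponential tails and mean $\frac12\tanh\frac12<\frac14$. Thus $n$ moves finish before time $S$, except with exponentially small probability. Output the number of these moves that go up. ∎
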